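# A Size Dichotomy for Sentences Characterising Data-Free UML State Machines with One Non-deterministic Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid modal logic $\mathcal M^\downarrow_{\mathcal D}$ was introduced to characterise simple UML state machines by single sentences. We determine when this extends to orthogonal regions without the exponential cost of flattening, for data-free machines made of one fixed region $K$ and any number of deterministic regions. For each $K$ one of two cases holds, and it is decidable which. Either all such machines have characterising sentences of polynomial size in $\mathcal M^\downarrow_{\mathcal D}$ itself, or some machines of size $n$ need sentences of size $2^{\Omega(n)}$. The lower bound survives enriching the logic by counting, fixed points, or any other operators that translate into infinitary counting logic with linearly many variables. All regions with at most three states fall under the first case, and one with four states falls under the second.

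## 1 Introduction

Rosenberger, Bensalem, Knapp and Roggenbach [12] embed simple UML state machines into an institution $\mathcal M^\downarrow_{\mathcal D}$. A machine becomes a sentence with the same models, which is then translated into CASL and passed to theorem provers. Their algorithm, adapted from [6], binds one state variable for each control state. As the main challenge for further work they name enriching the logic so that structured machines need not be flattened.

We show how far this challenge can be met for orthogonal regions, whose flattening can be exponentially large. We consider machines without data in which one region $K$ is fixed and all others are deterministic. The regions receive the same events but do not otherwise communicate, and the set of events may grow with the machine. A decidable group-theoretic condition divides the regions $K$ into *tame* and *wild* ones.

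- If $K$ is tame, no enrichment is needed: every such machine has a characterising $\mathcal M^\downarrow_{\mathcal D}$-sentence of polynomial size. This covers every $K$ that is deterministic or has at most three states.
- If $K$ is wild, there are machines of size $n$ whose flattenings have $N=2^{\Theta(n)}$ states and whose characterising sentences need $\Omega(N/\log N)$ variables. This holds even in infinitary first-order logic with counting. There is a wild region with four states.

In the wild case, flattening and binding every state is thus within a logarithmic factor of the optimal number of variables. Adding dynamic-logic programs, graded modalities, quantifiers over control states or inductive definitions does not change the exponential size.

The approach of [12] was extended to communicating machines in [13], but we know of no earlier size bounds for characterising sentences of machines with regions. The succinctness results for concurrent machines in [1,4] compare machines with machines. They do not answer our question, as the tame case shows.

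Our methods come from finite model theory. The lower bound uses the twisting construction of Cai, Fürer and Immerman [2]. The closest earlier work is that of Klin, Lasota, Ochremiak and Toruńczyk [8] and of Lasota [9]. They show that constraint problems over cosets are definable in fixed-point logic exactly when they have a majority polymorphism, and our use of an abelian quotient follows [9]. The step from three to four states parallels the one known for colour classes of graphs [2,7].

Those results concern explicitly given instances. Here we have to find out which instances a reachable, input-enabled machine can produce, generate hard instances from logarithmically many regions of constant size, and describe the easy ones by sentences polynomial in the unflattened machine.

Section 2 collects the logical background. Section 3 introduces orthogonal regions and shows that tameness is decidable. Sections 4 and 5 prove the upper and the lower bound, and Sect. 6 discusses what remains possible.

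## 2 Background on Hybrid and Counting Logics

### 2.1 Event/Data Structures and the Logic $\mathcal M^\downarrow_{\mathcal D}$

All signatures in this paper are *data-free*: they consist of a finite set $E$ of events without arguments and have no attributes. An *event/data structure* $M$ [12] has configurations $(c,d)$, where $c$ is a control state and $d$ a data name, and a transition relation for each $e\in E$. Its initial configurations form a non-empty set, they share one control state, and every configuration is reachable from them.

Up to constant data predicates, the formulæ of $\mathcal M^\downarrow_{\mathcal D}$ are
$$\varrho ::= s \mid {\downarrow}s.\varrho \mid (@^F s)\varrho \mid \Box^F\varrho \mid \langle e\rangle\varrho \mid \neg\varrho \mid \varrho\vee\varrho \qquad (F\subseteq E).$$
The variable $s$ holds if it denotes the current control state, and ${\downarrow}s$ binds it to that state. The diamond $\langle e\rangle$ is the usual one. The box $\Box^F$ ranges over the configurations reachable from the current one by events in $F$. The operator $(@^F s)$ ranges over the configurations with control state $s$ that are reachable from an initial one by events in $F$. We omit $F$ when $F=E$. A sentence holds in $M$ if it holds at all initial configurations.

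A *system* is a set with a root and binary relations $\to_e$ for $e\in E$, such that every element is reachable from the root. Isomorphisms preserve roots. A system can be regarded as an event/data structure with a single data name.

The *control graph* of $M$ is the system of its control states, with $c\to_e c'$ if some configuration with control state $c$ has an $e$-successor with control state $c'$. We call $M$ *uniform* if, whenever $c\to_e c'$, every configuration with control state $c$ has such a successor.

### 2.2 First-Order Descriptions of Control Graphs

First-order formulæ over systems use equality, the relations $\to_e$ and a predicate for the root.

**Lemma 1.** *From a first-order sentence $\varphi$ one can construct, in time polynomial in $|\varphi|+|E|$, an $\mathcal M^\downarrow_{\mathcal D}$-sentence that holds in $M$ if, and only if, $M$ is uniform and its control graph satisfies $\varphi$.*

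*Proof.* Bind the initial control state by ${\downarrow}s_0$. Translate $x=y$ as $(@x)y$, "$x$ is the root" as $(@x)s_0$, and $x\to_e y$ as $\neg(@x)\neg\langle e\rangle y$. Translate $\forall x.\psi$ as $(@s_0)\Box{\downarrow}x.\psi'$, where $\psi'$ is the translation of $\psi$.

Every configuration is reachable. Hence, by induction, the truth of a translated formula does not depend on the current configuration and agrees with truth in the control graph. With these abbreviations, uniformity is $\forall x\forall y\bigwedge_e\big(x\to_e y\Rightarrow(@x)\langle e\rangle y\big)$. ∎

The following device is classical [14].

**Lemma 2.** *Let $\theta(\bar x,\bar y)$ be a first-order formula on $r$-tuples. There is a formula of size $O(|\theta|+r(\lambda+1))$ stating that a $\theta$-path of length at most $2^\lambda$ leads from $\bar x$ to $\bar y$.*

*Proof.* Start with $\theta_0=(\bar x=\bar y\vee\theta)$, and let $\theta_{l+1}(\bar x,\bar y)$ be
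$$\exists\bar z\,\forall\bar u\bar v\,\big((\bar u\bar v=\bar x\bar z\vee\bar u\bar v=\bar z\bar y)\Rightarrow\theta_l(\bar u,\bar v)\big).\qquad∎$$

In systems with at least two elements, such paths can carry finite side information. Each bit is represented by whether two additional components of the tuple are equal.

### 2.3 Counting Logic and Enrichments

Let $C^k$ be first-order logic with $k$ reusable variables, infinite conjunctions, and counting quantifiers $\exists^{\ge i}$. The *bijective $k$-pebble game* is played on two finite structures of equal size. In each round Spoiler lifts one of $k$ pairs of pebbles, Duplicator chooses a bijection between the structures, and Spoiler places the pair on an element and its image. If Duplicator can forever keep the pebbled elements partially isomorphic, the structures satisfy the same $C^k$-sentences [5].

We call a logic over event/data structures *counting-bounded* if, for some constant $c$, each sentence of size $s$ is equivalent on finite systems to a $C^{cs}$-sentence.

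The logic $\mathcal M^\downarrow_{\mathcal D}$ is counting-bounded. Indeed, the standard translation takes a sentence with $j$ state variables into $C^{j+2}$. Here $\Box^F$ becomes an infinite conjunction over the words in $F^*$, and $(@^Fs)\varrho$ becomes $\Box^F(s\Rightarrow\varrho)$ evaluated at the root. Extensions by regular programs, graded modalities, quantifiers over control states and fixed points are counting-bounded as well, and so is full fixed-point logic with counting [11].

## 3 UML State Machines with Orthogonal Regions

### 3.1 Regions, Flattening, and Models

A *region* is a data-free simple state machine, made input-enabled by adding idle loops for the events that it discards. Formally, it is a finite system in which every state has an $e$-successor for every event $e$. A loop is *idle* if it is the only $e$-transition at its state. The *size* of a region counts its states and its non-idle transitions.

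A region *ignores* $e$ if all its $e$-transitions are idle. It extends to any larger set of events by ignoring the new ones. It is *deterministic* if successors are unique, and then $gw$ denotes the state reached from $g$ by the word $w$.

An *orthogonal machine* $U=R_1\parallel\dots\parallel R_m$ offers each event to all its regions, as in UML [10]. Its *flattening* $\flat U$ is the part of the product reachable from the tuple of initial states, where $\bar q\to_e\bar q'$ if $q_j\to_e q'_j$ for all $j$. The size $n$ of $U$ is the sum of the sizes of its regions plus the number of events. Thus $\flat U$ has at most $2^n$ states.

The *models* of $U$ are the models of the simple machine $\flat U$ in the sense of [12]. Without data, that definition says that, up to renaming control states, every configuration has successors with exactly the prescribed control states. Hence $M$ is a model of $U$ if, and only if, it is uniform and its control graph is isomorphic to $\flat U$. A sentence *characterises* $U$ if it has exactly these models.

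From now on, fix a region $K$ with states $Q$, initial state $q_0$ and events $E_K$. A *$K$-machine* is a machine $K\parallel D_1\parallel\dots\parallel D_m$ with deterministic $D_j$, over any finite set of events containing $E_K$. Constants in asymptotic bounds may depend on $K$.

*Example 1.* The region *Parity* has the states $000,011,101,110$, of which $000$ is initial, and events $e_1,e_2,e_3$. On $e_i$ it may move to either state that has the same $i$-th coordinate as the current one.

### 3.2 Tame and Wild Regions

Let $G$ be a deterministic region with initial state $g_0$. The *fibre* of $\flat(K\parallel G)$ over $g\in G$ is the non-empty set $S_g$ of all $q$ such that $(q,g)$ is reachable.

For $S\subseteq Q$ let $Se$ be the set of $e$-successors of states in $S$. For permutations $a$ of $S$ and $a'$ of $S'\supseteq Se$, write $a\rightsquigarrow_e a'$ if
$$q\to_e q'\iff a(q)\to_e a'(q')\qquad\text{for all }q\in S,\ q'\in S'.$$
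For fixed $S,S',e$ these pairs form a subgroup of $\mathrm{Sym}(S)\times\mathrm{Sym}(S')$. If $K$ ignores $e$, the condition says that $a'$ extends $a$. We use $\varepsilon$ for a generic event outside $E_K$.

Any word leading to $(q,g)$ determines $g$, so automorphisms of $\flat(K\parallel G)$ preserve fibres. They are therefore the families of permutations $a_g\in\mathrm{Sym}(S_g)$ such that $a_{g_0}(q_0)=q_0$ and $a_g\rightsquigarrow_e a_{ge}$ for all $g$ and $e$. Let $A$ be the group of automorphisms. For $X\subseteq G$, those with $a_g=1$ for all $g\in X$ form a normal subgroup $A_X$.

**Definition 1.** The region $K$ is *wild* if there are a deterministic region $G$ with $S_{g_0}=\{q_0\}$ and sets $X_1,X_2,X_3\subseteq G$ such that the groups $A_i=A_{X_i}$ violate the distributive law
$$A_1\cap A_2A_3=(A_1\cap A_2)(A_1\cap A_3).\tag{1}$$
Otherwise $K$ is *tame*.

The inclusion $\supseteq$ in (1) always holds.

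*Example 2.* *Parity* is wild. Let $G$ consist of the words of length at most three over $e_1,e_2,e_3$. Each event appends itself, and the words of length three are idle. Every fibre is a subgroup of $Q\le\mathbb F_2^3$, and $S_w\subseteq S_{we_i}$. Translating each $S_w$ by some $t_w\in S_w$ is an automorphism whenever $t_w$ and $t_{we_i}$ always agree in coordinate $i$.

Put $h=e_1e_2$ and $X_i=\{he_i\}$. The fibres over $h$ and $he_i$ are all of $Q$. Fix $v_i\in Q$ with $i$-th coordinate $1$. For $t=(t_1,t_2,t_3)\in Q$, let $\alpha^t$ translate by $0$ over the empty word, by $t_2\cdot011$ over $e_1$, by $t$ over $h$, and by $t_i\cdot v_i$ over $he_i$. Every other word inherits the translation of its parent.

Then $t\mapsto\alpha^t$ is a homomorphism into $A$, and $\alpha^t\in A_i$ if $t_i=0$. So $\alpha^{011}=\alpha^{101}\alpha^{110}$ lies in $A_1\cap A_2A_3$, and it moves the fibre $S_h$. On the other hand, every member of $A_i$ preserves coordinate $i$ on $S_h$. Two coordinates determine the third, so the right-hand side of (1) fixes $S_h$ pointwise.

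**Lemma 3.** *Suppose that for all $y,z\in A$ there is $\mu\in A$ such that $\mu_g=1$ whenever $y_g=1$ or $z_g=1$, and $\mu_g=y_g$ whenever $y_g=z_g$. Then (1) holds for all $X_1,X_2,X_3$.*

*Proof.* Let $y\in A_1\cap A_2A_3$, and choose $z\in A_2$ with $z^{-1}y\in A_3$. Then $\mu\in A_1\cap A_2$ and $\mu^{-1}y\in A_1\cap A_3$. ∎

**Theorem 1.** *Every region that is deterministic or has at most three states is tame. There is a wild region with four states and three events.*

*Proof.* The second claim is Example 2. If $K$ is deterministic, then $A$ is trivial.

Let $|Q|\le3$. Call permutations $a,b$ *close* if they are equal or both odd. Put $\mu(a,b)=a$ if they are close, and $\mu(a,b)=1$ otherwise. By Lemma 3 it suffices to show that $\mu_g=\mu(y_g,z_g)$ defines an automorphism.

So let $H\le\mathrm{Sym}(S)\times\mathrm{Sym}(S')$ contain $(a,a')$ and $(b,b')$. We show that it contains $(\mu(a,b),\mu(a',b'))$. This is clear if both or neither of the pairs $a,b$ and $a',b'$ are close. By symmetry, assume that only $a,b$ are close. We need $(a,1)\in H$.

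Suppose that $a,b$ are odd. One of $a',b'$ is even, so cubing gives $(a,1)\in H$ or $(b,1)\in H$. In the latter case, if $a\ne b$, conjugation gives $(aba,1)\in H$, and $b(aba)b=a$.

Suppose that $a=b$ is even, so that $a^3=1$. If $a'$ or $b'$ has order at most two, a fourth power gives $(a,1)$. Otherwise $a',b'$ are distinct 3-cycles and hence mutually inverse. Then $(a^2,1)\in H$, and its square is $(a,1)$. ∎

### 3.3 Deciding Tameness

Definition 1 quantifies over all $G$. We now reduce it to finite data that record which permutations of a fibre are compatible with its future and its past.

*The future.* For non-empty $S\subseteq Q$ let $F^0_S=\mathrm{Sym}(S)$. Let $F^{l+1}_S$ consist of those $a$ for which, for each $e\in E_K$, some $a'\in F^l_{Se}$ satisfies $a\rightsquigarrow_e a'$. These subgroups decrease with $l$, so they all stabilise at some level $d$. Put $F_S=F_S^d$. We use the following restriction property.

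> (R) If $a\rightsquigarrow_e a'$ and $a$ preserves a subset $S$ of its domain, then $a'$ preserves $Se$, and $a|_S\rightsquigarrow_e a'|_{Se}$.

It is immediate from the definition of $\rightsquigarrow_e$. By induction on $l$, it follows that restricting a member of $F^l_{S'}$ to a non-empty invariant set $S$ gives a member of $F^l_S$.

*The past.* Events act on pairs $(S,B)$ with $B\le F_S$ by
$$(S,B)e=\big(Se,\ \{a'\in F_{Se}\mid a\rightsquigarrow_e a'\text{ for some }a\in B\}\big).$$
The *types* are the pairs reachable from $\tau_0=(\{q_0\},\{1\})$. They form a deterministic region that depends only on $K$ and ignores all events outside $E_K$.

A *profile* $\sigma$ is a non-empty set of types. Let $S_\sigma$ be the union of their first components, and put
$$H_\sigma=\{a\in F_{S_\sigma}\mid a\text{ preserves }S\text{ and }a|_S\in B\text{ for all }(S,B)\in\sigma\}.$$
A state $g$ of a deterministic region $G$ has the profile $\sigma(g)=\{\tau_0w\mid g_0w=g\}$. Clearly $S_{\sigma(g)}=S_g$ and $\sigma(g)e\subseteq\sigma(ge)$.

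**Lemma 4.** *Every automorphism $a$ of $\flat(K\parallel G)$ satisfies $a_g\in H_{\sigma(g)}$ for all $g$.*

*Proof.* By (R) and induction on $l$, we have $a_g\in F^l_{S_g}$ for all $g$ and $l$. By (R) and induction on $w$, if $\tau_0w=(S,B)$ then $a_{g_0w}$ preserves $S$ and restricts to a member of $B$. ∎

A *triple* is some $(\sigma,a,b)$ with $a,b\in H_\sigma$. For $e\in E_K\cup\{\varepsilon\}$ write $(\sigma,a,b)\Rightarrow_e(\sigma',a',b')$ if $\sigma e\subseteq\sigma'$, $a\rightsquigarrow_e a'$ and $b\rightsquigarrow_e b'$. A *meet family* consists of operations $\mu_\sigma\colon H_\sigma^2\to H_\sigma$ such that

- $\mu_\sigma(a,a)=a$ and $\mu_\sigma(a,1)=\mu_\sigma(1,a)=1$;
- $(\sigma,a,b)\Rightarrow_e(\sigma',a',b')$ implies $\mu_\sigma(a,b)\rightsquigarrow_e\mu_{\sigma'}(a',b')$.

**Theorem 2.** *A region is tame if, and only if, it has a meet family. In particular, tameness is decidable.*

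*Proof.* Given a meet family, Lemma 4 lets us apply Lemma 3 with $\mu_g=\mu_{\sigma(g)}(y_g,z_g)$. So $K$ is tame.

Conversely, let $K$ be tame. Every triple $(\sigma,a,b)$ has a $\Rightarrow_e$-successor for each $e\in E_K$. Indeed, choose $a',b'\in F_{S_\sigma e}$ with $a\rightsquigarrow_e a'$ and $b\rightsquigarrow_e b'$; by (R) they lie in $H_{\sigma e}$.

We build a deterministic region $G$. Its states are the pairs $(\xi,\kappa)$, where $\xi$ is a triple and $\kappa$ chooses a $\Rightarrow_e$-successor $\kappa(e)$ of $\xi$ for each $e\in E_K$. The event $e$ leads from $(\xi,\kappa)$ to some fixed state with triple $\kappa(e)$. For any two states whose triples are related by $\Rightarrow_\varepsilon$, we add a fresh event that leads from the first to the second and is idle elsewhere. The initial state has the triple $\xi_0=(\{\tau_0\},1,1)$. Since $\xi\Rightarrow_\varepsilon\xi$, fresh events can change $\kappa$ freely, so $G$ can follow every $\Rightarrow$-path.

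We claim that a state with triple $\xi=(\sigma,a,b)$ is reachable and has profile $\sigma$. Every transition of $G$ is a $\Rightarrow$-step, so only types in $\sigma$ can occur in its profile. Conversely, let $\tau=(S,B)=\tau_0w$ belong to $\sigma$, with $w\in E_K^*$. By the definition of types, $a|_S$ and $b|_S$ can be traced back along $w$. This gives a $\Rightarrow$-path labelled $w$, through singleton profiles, from $\xi_0$ to $(\{\tau\},a|_S,b|_S)$. One $\Rightarrow_\varepsilon$-step then reaches $\xi$, which proves the claim.

In particular $S_{g_0}=\{q_0\}$, and the components $a$ and $b$ of the triples define automorphisms $y$ and $z$ of $\flat(K\parallel G)$. Let $X_1,X_2,X_3$ be the sets of states with $a=1$, with $b=1$, and with $a=b$, respectively. Then $y=z(z^{-1}y)\in A_1\cap A_2A_3$. By (1), some $\mu\in A_1\cap A_2$ agrees with $y$ on $X_3$.

Because of the fresh events, $\mu_{(\xi,\kappa)}$ does not depend on $\kappa$. Call it $\mu_\sigma(a,b)$. It lies in $H_\sigma$ by Lemma 4, and the three identities hold by the choice of $\mu$. Every $\Rightarrow$-step is realised by a transition of $G$, so these operations form a meet family.

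There are only finitely many candidate families, and they can be computed from $K$. ∎

## 4 Characterising Machines with a Tame Region in $\mathcal M^\downarrow_{\mathcal D}$

Let $K$ be tame, and let $U=K\parallel D_1\parallel\dots\parallel D_m$ have size $n$. Put $G=\flat(D_1\parallel\dots\parallel D_m)$ and $P=\flat U$. We construct a short first-order sentence that holds in a system $Z$ if, and only if, $Z\cong P$.

The case $|P|=1$ is easy to recognise and to describe. We exclude it, and require that $Z$ has at least two elements. Lemma 2 is always used with $\lambda=cn$, for a sufficiently large constant $c$.

### 4.1 Recovering the Fibres

For a deterministic region $D$ and a state $p$ of it, let $\mathrm{At}_{D,p}(x)$ say that some path of length at most $2^\lambda$ from the root to $x$ carries a word that leads $D$ to $p$. This formula has polynomial size by Lemma 2, with the state of $D$ as side information. Our first requirement is:

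> (S1) Every element has an $e$-successor for every $e$. For each $j$, every element satisfies exactly one of the formulæ $\mathrm{At}_{D_j,p}$. Moreover, $\mathrm{At}_{D_j,p}(x)$ and $x\to_e y$ imply $\mathrm{At}_{D_j,pe}(y)$.

This holds in $P$. In any system satisfying it, all words $w$ on paths from the root to $x$ have the same value $g_0w\in G$. So $Z$ is partitioned into non-empty fibres $Z_g$, and $e$-transitions lead from $Z_g$ to $Z_{ge}$. Two elements lie in the same fibre if they satisfy the same formulæ $\mathrm{At}_{D_j,p}$.

Profiles are definable too. A type $\tau$ belongs to $\sigma(g)$ if, and only if, some element of $Z_g$ satisfies $\mathrm{At}_{D,\tau}$, where $D$ is the region of types. Indeed, a shortest word leading both to $g$ and to $\tau$ has length $O(2^n)$, and every word labels a path from the root of $Z$. We can therefore require:

> (S2) $|Z_g|=|S_g|$ for every $g$.

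From here on, $|Z|=|P|\le2^n$.

### 4.2 Charts

A *chart over $g$* is an injection of a non-empty subset of $Q$ into $Z_g$. For charts $c$ over $g$ and $c'$ over $ge$, write $c\rightsquigarrow_e c'$ if $q\to_e q'\iff c(q)\to_e c'(q')$ for all $q,q'$ in their respective domains. Call $c'$ an *$e$-continuation* of $c$ if in addition $\operatorname{dom}c'=(\operatorname{dom}c)e$.

Every chart is *$0$-lasting*. A chart is *$(l+1)$-lasting* if it has an $l$-lasting $e$-continuation for each $e\in E_K$. It is *lasting* if it is $d$-lasting, with $d$ as in Sect. 3.3.

A chart is *$\tau$-rooted* if it ends a sequence of lasting charts $c_0,\dots,c_l$ in which $c_0$ has domain $\{q_0\}$ and value the root, each $c_i$ is an $e_i$-continuation of $c_{i-1}$, and $\tau_0e_1\cdots e_l=\tau$.

A bijection $c\colon S_g\to Z_g$ is *admissible* if

- it is lasting;
- $c|_S$ is $\tau$-rooted for each $\tau=(S,B)\in\sigma(g)$;
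- it maps $q_0$ to the root, in case $g=g_0$.

A chart is represented by at most $|Q|$ elements and bounded side information. So there are only $2^{O(n)}$ pairs of a chart and a type, and Lemma 2 defines rootedness. All these notions therefore have definitions of polynomial size.

**Lemma 5.** *If $Z=P$ and $Z_g$ is identified with $S_g$, then the admissible charts over $g$ are exactly the members of $H_{\sigma(g)}$.*

*Proof.* Suppose that a chart $c$ permutes its domain $S$, and let $c'$ be an $e$-continuation. Each $q'\in Se$ has a predecessor $q\in S$, so $c'(q')$ is a successor of $c(q)$ and lies in $Se$. Thus the $e$-continuations of $c$ are exactly the permutations $a'$ of $Se$ with $c\rightsquigarrow_e a'$.

Consequently a permutation of $S\subseteq S_g$ is lasting if, and only if, it belongs to $F_S$. By induction on $w$, if $\tau_0w=(S,B)$, then the rooted sequences labelled $w$ end in exactly the members of $B$, as charts over $g_0w$. So for $\tau=(S,B)\in\sigma(g)$, the $\tau$-rooted charts over $g$ are the members of $B$. Finally, members of $H_{\sigma(g_0)}$ fix $q_0$, because $\tau_0\in\sigma(g_0)$. ∎

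Hence $P$ satisfies the next requirement:

> (S3) For every $g$ there is a bijection $c_g\colon S_g\to Z_g$ such that the admissible charts over $g$ are exactly the maps $c_g\circ a$ with $a\in H_{\sigma(g)}$.

### 4.3 Gluing the Charts

Consider the constraint problem $J(Z)$ whose variables are the states of $G$. It asks for admissible charts $b_g$ with $b_g\rightsquigarrow_e b_{ge}$ for all $g$ and $e$. A solution gives an isomorphism $(q,g)\mapsto b_g(q)$ from $P$ to $Z$. The identity charts solve $J(P)$.

Let $V_0=\emptyset,V_1,\dots,V_l$ be sets of at most $k$ variables. Let $\Theta_0$ contain just the empty assignment. Let $\Theta_i$ be the set of assignments of admissible charts to $V_i$ that satisfy all constraints within $V_i$ and agree on $V_{i-1}\cap V_i$ with some member of $\Theta_{i-1}$. The sequence is a *$k$-refutation* if $\Theta_l=\emptyset$.

A *majority polymorphism* of a relational structure is a ternary operation that preserves all its relations and returns $x$ whenever two of its arguments equal $x$. We use the following theorem of Dalmau and Krokhin [3].

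> For every finite structure $\mathbb B$ with a majority polymorphism there is a $k$ with the following property. If a finite structure $\mathbb A$ has no homomorphism to $\mathbb B$, then some structure $\mathbb O$ that has a path decomposition with bags of size at most $k$ has a homomorphism to $\mathbb A$ but none to $\mathbb B$.

**Lemma 6.** *There is a $k$, depending only on $K$, such that for every $Z$ satisfying (S1)–(S3), the problem $J(Z)$ is solvable if, and only if, it has no $k$-refutation.*

*Proof.* A solution restricts to a member of every $\Theta_i$, so it excludes refutations.

For the converse, write $b_g=c_g\circ a_g$ with $a_g\in H_{\sigma(g)}$. The pairs $(a_g,a_{ge})$ that satisfy a constraint form either the empty set or a left coset of
$$H_{\sigma,e,\sigma'}=\{(a,a')\in H_\sigma\times H_{\sigma'}\mid a\rightsquigarrow_e a'\},$$
where $\sigma=\sigma(g)$ and $\sigma'=\sigma(ge)$.

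Let $\mathbb B$ be the disjoint union of the groups $H_\sigma$. Its relations are the sets $H_\sigma$, the empty binary relation, and all left cosets of the groups $H_{\sigma,e,\sigma'}$ with $e\in E_K\cup\{\varepsilon\}$ and $\sigma e\subseteq\sigma'$. This finite structure depends only on $K$. Solving $J(Z)$ amounts to finding a homomorphism to $\mathbb B$ from a structure $\mathbb A$ with universe $G$.

Take a meet family, and for $x,y,z\in H_\sigma$ put
$$\mathrm{maj}(x,y,z)=x\,\mu_\sigma(x^{-1}y,\,x^{-1}z).$$
For arguments from different groups, return the repeated argument if there is one, and $x$ otherwise. The identities for $\mu_\sigma$ make this a majority operation. It preserves the cosets: if three pairs lie in one left coset of $H_{\sigma,e,\sigma'}$, their quotients lie in that subgroup, which the meet family preserves.

Let $k$ be given by the theorem above. Suppose that $J(Z)$ is unsolvable, and take $\mathbb O$ and a homomorphism $h\colon\mathbb O\to\mathbb A$ as in the theorem. Let $V_1,\dots,V_l$ be the images of the bags. If $\Theta_l$ were non-empty, we could choose backwards $\theta_i\in\Theta_i$ such that consecutive choices agree on their common variables. Each element of $\mathbb O$ occurs in an interval of bags, and each related tuple lies within a bag. The maps $\theta_i\circ h$, restricted to the bags, would therefore combine into a homomorphism $\mathbb O\to\mathbb B$. So the sequence is a $k$-refutation. ∎

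**Theorem 3.** *Let $K$ be tame. From a $K$-machine of size $n$ one can construct, in polynomial time, a characterising $\mathcal M^\downarrow_{\mathcal D}$-sentence of size $n^{O(1)}$.*

*Proof.* Add the requirement

> (S4) $J(Z)$ has no $k$-refutation.

A pair $(V_i,\Theta_i)$ is represented by listing the at most $k|Q|$ elements of the fibres in $V_i$, together with bounded side information that specifies $\Theta_i$ relative to this list. The step from one pair to the next is first-order definable from the fibres, admissibility and the relations $\rightsquigarrow_e$, using one conjunction over the events. There are $2^{O(n)}$ representations, so Lemma 2 expresses (S4).

The construction substitutes explicit formulæ of polynomial size into one another to a depth bounded in terms of $K$. It therefore takes polynomial time. The system $P$ satisfies (S1)–(S4), and by Lemma 6 every system satisfying them is isomorphic to $P$. Now apply Lemma 1. ∎

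## 5 A Lower Bound for Machines with a Wild Region

Let $G,X_1,X_2,X_3$ witness that $K$ is wild. Let $P_0=\flat(K\parallel G)$, with automorphism group $A$ and root $p_0$. Since $p_0$ is the only state over $g_0$, we may assume that $g_0\in X_i$ for all $i$. Indices $i$ are read modulo three.

The hard machines contain exponentially many copies of $P_0$, glued together along the sets $X_i$.

### 5.1 The Machines $U_m$

For $m\ge2$ let $u_1,\dots,u_m$ be the unit vectors of $\mathbb F_2^m$. Define bijections of $\mathbb F_2^m$ by
$$f_1(x)=x,\qquad f_2(x)=(x_m,x_1,\dots,x_{m-1}),\qquad f_3(x)=f_2(x)+u_1.$$
The multigraph $\Gamma_m$ has left vertices $(\mathsf l,x)$ and right vertices $(\mathsf r,x)$. For each $i$ and $x$ it has an edge $(i,x)$ of *colour* $i$ between $(\mathsf l,x)$ and $(\mathsf r,f_i(x))$. Every vertex meets exactly one edge of each colour. This is a bipartite form of the de Bruijn graph, and the usual path-counting argument applies to it.

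**Lemma 7.** *The graph $\Gamma_m$ is connected. If $W$ is a set of fewer than $2^m/(2m+2)$ vertices, then one component $\mathrm{Big}(W)$ of $\Gamma_m-W$ contains more than half of all left vertices. For two such sets, $W\subseteq W'$ implies $\mathrm{Big}(W')\subseteq\mathrm{Big}(W)$.*

*Proof.* An edge of colour 2 or 3 followed by one of colour 1 shifts an arbitrary bit into a left vertex. Shifting in the bits of $x'$ gives a walk from $(\mathsf l,x)$ to $(\mathsf l,x')$, so the graph is connected.

The vertices of this walk are labelled by the $m+1$ windows of length $m$ in the word $x'x$. So each vertex lies on at most $(m+1)2^m$ of the $4^m$ walks, and more than half of the walks avoid $W$. Hence some left vertex is connected in $\Gamma_m-W$ to more than half of the left vertices. The last claim holds because two such majorities intersect. ∎

Give each edge $(i,x)$ two *ports* $(i,\delta,x)$, where $\delta\in\{0,1\}$. Vertices and ports together are called *nodes*; there are $8\cdot2^m$ of them. We introduce the following new events. Each has a *scope* in $G$, and it fixes all nodes not listed.

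| Event | Moves | To | Scope |
|---|---|---|---|
| $\mathsf{go}_{i,\delta}$ | every node | $(i,\delta,0)$ | $\{g_0\}$ |
| $\mathsf{flip}_j$, $1\le j\le m$ | every port $(i,\delta,x)$ | $(i,\delta,x+u_j)$ | $\{g_0\}$ |
| $\mathsf{left}_{i,\delta}$ | $(i,\delta,x)$ | $(\mathsf l,x)$ | $X_i$ if $\delta=0$; $X_{i+1}$ if $\delta=1$ |
| $\mathsf{right}_{i,\delta}$ | $(i,\delta,x)$ | $(\mathsf r,f_i(x))$ | $X_i$ if $\delta=0$; $X_{i+2}$ if $\delta=1$ |

The deterministic region $G_m$ has the states $(v,g)$, for a node $v$ and $g\in G$, and it starts in $((\mathsf l,0),g_0)$. Events of $G$ act on $g$. A new event acts on $v$ if $g$ is in its scope, and is idle otherwise. All states are reachable: first move to $v$, then to $g$.

**Lemma 8.** *The region $G_m$ is isomorphic to $\flat(D_1\parallel\dots\parallel D_m)$ for deterministic regions $D_j$ whose size is bounded independently of $m$.*

*Proof.* Encode a node by one of eight phases and two vectors $x,y$, namely as $(\mathsf l,x,0)$, as $(\mathsf r,0,y)$, or as $((i,\delta),x,f_i(x))$. Project a state $(v,g)$ to the quadruple $(\text{phase},x_j,y_j,g)$.

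The effect of each event on this quadruple depends only on the quadruple. Besides changing the phase, $\mathsf{go}$ writes constants, $\mathsf{left}$ clears $y$, and $\mathsf{right}$ clears $x$. In a port phase, $\mathsf{flip}_l$ toggles $x_l$, together with $y_l$ if $i=1$ and with $y_{l+1}$ otherwise; positions are read cyclically.

So the quadruples form a deterministic region $D_j$ with at most $32|G|$ states. It ignores all $\mathsf{flip}$ events except $\mathsf{flip}_{j-1}$ and $\mathsf{flip}_j$, so its size is bounded. The $m$ projections together determine the state of $G_m$. ∎

Let $U_m=K\parallel D_1\parallel\dots\parallel D_m$. It has size $O(m)$. Its flattening consists of all pairs $(v,p)$ of a node and a state of $P_0$, and thus has $N=8\cdot2^m|P_0|$ states. Old events act on $p$. A new event acts on $v$ when $p$ lies over its scope.

### 5.2 Twisting the Flattening

Put $L_i=A_i\cap A_{i+1}A_{i+2}$ and $T=L_1L_2L_3$. These are normal subgroups of $A$.

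**Lemma 9.** *We have $L_iL_j=T$ whenever $i\ne j$. There are an abelian group $Y$ and homomorphisms $\chi_1,\chi_2,\chi_3\colon T\to Y$ such that $\chi_i(L_i)=0$, $\chi_1+\chi_2+\chi_3=0$ and $\chi_2\neq0$.*

*Proof.* If $c\in L_3$, write $c=ab$ with $a\in A_1$ and $b\in A_2$. Then $a=cb^{-1}\in L_1$ and $b=a^{-1}c\in L_2$. Thus $L_3\subseteq L_1L_2$, and the first claim follows by symmetry.

Let $T_0=(A_1\cap A_2)(A_1\cap A_3)(A_2\cap A_3)$, which is contained in $T$. Write bars for images modulo $T_0$. Suppose that $l_1=l_2b_{23}b_{12}b_{13}$ with $l_i\in L_i$ and $b_{ij}\in A_i\cap A_j$. Then $l_1b_{13}^{-1}\in A_1\cap A_2$, so $l_1\in T_0$. By symmetry, the normal subgroups $\bar L_i$ intersect pairwise trivially, and so they commute pairwise. Each is contained in the product of the other two, so each is abelian. Hence $\bar T=\bar L_1\oplus\bar L_2$ is abelian.

Since (1) fails, there is $y\in L_1$ outside $(A_1\cap A_2)(A_1\cap A_3)$. Then $y\notin T_0$: an equation $y=b_{12}b_{13}b_{23}$ would put $b_{23}$ into $A_1$, and hence into $A_1\cap A_3$.

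Let $Y=\bar T/\bar L_3$. For $\bar t=\bar l_1+\bar l_2$ put $\chi_1(t)=[\bar l_2]$, $\chi_2(t)=[\bar l_1]$ and $\chi_3(t)=-[\bar t]$. Then $\chi_2(y)\ne0$, because $\bar L_1\cap\bar L_3=0$. The other properties are immediate. ∎

A *twist* $t$ assigns an element $t_f\in T$ to each edge $f$ of $\Gamma_m$. The system $P^t$ is obtained from $\flat U_m$ by changing only the non-idle $\mathsf{left}$ transitions. If $v$ is a port of $f$ and $u$ is the left end of $f$, then $(v,p)\to(u,p)$ is replaced by $(v,p)\to(u,t_f(p))$. All states remain reachable, since $T$ fixes $p_0$. The trivial twist gives $P^1=\flat U_m$.

A *gauge* is a bijection $(v,p)\mapsto(v,a_v(p))$, with $a_v\in A$ for every node $v$.

**Lemma 10.** *Every isomorphism $P^t\to P^{t'}$ is a gauge. A choice of $a_u\in A$ for all vertices $u$ extends to such an isomorphism if, and only if,*
$$a_ut_f\equiv t'_fa_{u'}\pmod{L_i}\tag{2}$$
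*for every edge $f$, where $i$ is its colour, $u$ its left end and $u'$ its right end. If $a_u=a_{u'}=1$ and $t_f=t'_f$, the extension can be chosen trivial on the ports of $f$.*

*Proof.* In each $P^t$, any word leading to a state determines its $G_m$-component. An isomorphism therefore maps each copy $\{v\}\times P_0$ to itself and fixes $(v,p_0)$. It respects the old events, so it acts on that copy as a member of $A$.

Every gauge respects the root, the old events and the idle transitions. It also respects $\mathsf{go}$ and $\mathsf{flip}$, since these move only states of the form $(v,p_0)$.

It remains to consider a port $v$ of $f$. Let $X$ and $X'$ be the scopes of its $\mathsf{left}$ and $\mathsf{right}$ events. Their transitions are respected if, and only if,
$$a_ut_f\equiv t'_fa_v\pmod{A_X}\qquad\text{and}\qquad a_{u'}\equiv a_v\pmod{A_{X'}}.$$
Such an $a_v$ exists if, and only if, $a_ut_f\equiv t'_fa_{u'}$ modulo $A_XA_{X'}$. This group is $A_i$ for one port of $f$ and $A_{i+1}A_{i+2}$ for the other. Together the two conditions give (2). In the final case of the lemma, $a_v=1$ satisfies both congruences. ∎

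Choose $y\in T$ with $\chi_2(y)\ne0$. Let $t^*$ have the value $y$ on one edge of colour 2, and the value $1$ elsewhere.

**Lemma 11.** *The systems $P^1$ and $P^{t^*}$ are not isomorphic.*

*Proof.* An isomorphism would give $a_ua_{u'}^{-1}\equiv t^*_f\pmod{L_i}$ for every edge $f$. As $\Gamma_m$ is connected, all $a_u$ then lie in one coset $Ta$. Replacing each $a_u$ by $a_ua^{-1}$ preserves the congruences, so we may assume that all $a_u$ lie in $T$.

Apply $\chi_i$ to the congruence of each edge of colour $i$, and add the results. Every vertex meets each colour once, so
$$\chi_2(y)=\sum_{u\text{ left}}\ \sum_i\chi_i(a_u)-\sum_{u'\text{ right}}\ \sum_i\chi_i(a_{u'})=0.$$
This is a contradiction. ∎

A twist is *concentrated* on an edge if it is trivial on all other edges.

**Lemma 12.** *Let $t$ be concentrated on $f$, and let $f'$ be an edge sharing a vertex $u$ with $f$. There is an isomorphism from $P^t$ to some $P^{t'}$ with $t'$ concentrated on $f'$. It is a gauge that is trivial except at $u$ and at the ports of the edges meeting $u$.*

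*Proof.* Assume that $f\ne f'$. Let $i$ be the colour of $f$, and let $j$ be the colour of the third edge at $u$. We use $T=L_iL_j$.

If $u$ is a left vertex, choose $a_u\in L_j$ with $a_ut_f\in L_i$, and put $t'_{f'}=a_u$. If $u$ is a right vertex, choose $a_u\in L_j$ with $t_fa_u^{-1}\in L_i$, and put $t'_{f'}=a_u^{-1}$. Take the identity at all other vertices. Then (2) holds on every edge, and Lemma 10 applies. ∎

### 5.3 Indistinguishability

**Lemma 13.** *If $k<2^m/(4m+4)$, then $P^{t^*}$ and $P^1$ satisfy the same $C^k$-sentences.*

*Proof.* We give a strategy for Duplicator. A pebble on $(v,p)$ *blocks* $v$ if $v$ is a vertex, and it blocks both ends of the corresponding edge if $v$ is a port. The set $W$ of blocked vertices has at most $2k$ elements, so Lemma 7 applies.

Duplicator maintains a gauge $h$ that maps the pebbled elements of $P^{t^*}$ to their partners. It is an isomorphism $P^{t^*}\to P^t$, for a twist $t$ concentrated on an edge $f$ that has an end in $\mathrm{Big}(W)$. Initially $h$ is the identity.

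Under this invariant no port of $f$ is pebbled. The systems $P^t$ and $P^1$ differ only in transitions leaving the ports of $f$. So the pebbles define a partial isomorphism from $P^{t^*}$ to $P^1$.

When Spoiler lifts a pair, the blocked set shrinks to some $W^-$, and $f$ has an end in $\mathrm{Big}(W^-)$. For each node $v$, let $W_v\supseteq W^-$ be the blocked set that would result from placing the pebble at $v$. Choose a path inside $\mathrm{Big}(W^-)$ from that end of $f$ to $\mathrm{Big}(W_v)$. Move the twist along this path by Lemma 12, and let $h_v$ be the composite of $h$ with the resulting gauges. The path avoids $W^-$, so these gauges fix all elements that still carry pebbles.

Duplicator plays the map $(v,p)\mapsto h_v(v,p)$. It is a bijection, because each $h_v$ permutes $\{v\}\times P_0$. If Spoiler places the pebble at $v$, then $h_v$ restores the invariant. ∎

**Theorem 4.** *Let $K$ be wild. For every $m\ge2$ there is a $K$-machine $U_m$ of size $n=O(m)$, with deterministic regions of bounded size, whose flattening has $N=\Theta(2^m)$ states and for which the following hold.*

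1. *For $k<2^m/(4m+4)$, no $C^k$-sentence distinguishes $\flat U_m$ from all non-isomorphic systems with $N$ states.*
2. *Every $\mathcal M^\downarrow_{\mathcal D}$-sentence characterising $U_m$ has $\Omega(N/\log N)$ state variables.*
3. *In any fixed counting-bounded logic, every sentence characterising $U_m$ has size $2^{\Omega(n)}$.*

*Proof.* The first claim is Lemmata 11 and 13. Regarded as event/data structures, $P^1$ is a model of $U_m$ and $P^{t^*}$ is not. A characterising sentence must separate them. The other two claims now follow from the translations into counting logic in Sect. 2.3. ∎

For comparison, apply Lemma 1 to the sentence that lists all states and transitions of a flattening. This gives a characterising sentence with $N+O(1)$ variables and size $2^{O(n)}$. Together with Theorems 2–4, this yields the dichotomy.

**Corollary 1.** *For every region $K$, the worst-case size of a smallest $\mathcal M^\downarrow_{\mathcal D}$-sentence characterising a data-free $K$-machine of size at most $n$ is either $n^{O(1)}$ or $2^{\Theta(n)}$. It is decidable which case holds. The same case holds in every counting-bounded logic that contains $\mathcal M^\downarrow_{\mathcal D}$.*

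## 6 Conclusions and Future Work

For data-free machines with one fixed non-deterministic region, we have determined when characterising sentences can avoid the cost of flattening. Counting-bounded enrichments make no difference to this question. Where polynomial sentences exist, $\mathcal M^\downarrow_{\mathcal D}$ already provides them. Where they do not, one region with four states and a collection of small deterministic regions can already be the cause.

The lower bound concerns logics over the structures of [12], in which control states are anonymous. It disappears if the local states of the regions are available as predicates, whether in the signature or under an existential second-order quantifier. A sentence of polynomial size can then say that tuples of local states identify elements, that the root and the transitions are as prescribed, and that every choice of $K$ is realised. A succinct treatment of all orthogonal machines must therefore change the signatures and structures, or use a construct, such as the hiding of predicates, that is not counting-bounded.

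Our lower bound applies to every class of machines that includes the data-free ones considered here. The upper bound has been proved only without data and for fixed $K$. It remains open how it extends to guards and effects, and which families of unboundedly many non-deterministic regions admit short sentences. The machines $U_m$ use linearly many events, so the exact growth rate over a fixed set of events also remains to be determined.
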